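# A short proof of the characterization of maximal vector packing dual-feasible functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we consider the dual-feasible functions $f:[0,1]^m\to[0,1]$ that provide lower bounds for the $m$-dimensional vector packing problem. Alves, Valério de Carvalho, Clautiaux and Rietz showed that such a function is maximal if and only if it is superadditive and symmetric, and that both properties need only be tested on restricted sets of arguments. We give a shorter, self-contained proof for every $m\ge1$. One formula turns any dual-feasible function into a symmetric one that dominates it. Hence, maximal functions are symmetric, and their superadditivity follows in one line. Neither direction of the proof requires a case distinction.

*Keywords:* Dual-feasible functions; Vector packing problem; Superadditivity; Symmetry

## 1. Introduction

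In the $m$-dimensional vector packing problem, items with sizes in $[0,1]^m$ must be assigned to as few bins as possible, so that no bin has a load above 1 in any coordinate. A dual-feasible function gives each item a value in such a way that the contents of a bin are never worth more than 1. The total value of the items is then a lower bound on the number of bins. The functions of greatest interest are the maximal ones, which cannot be increased.

For $m=1$, maximal functions were characterized by superadditivity and symmetry in the work of Carlier and Néron (2007), Clautiaux et al. (2010) and Rietz et al. (2010). Alves et al. (2014) extended the characterization to every $m$ in their Theorems 1 and 2, and noted its counterpart for integer data in Nemhauser and Wolsey (1988). To prove necessity, they compare a maximal function with three other functions. The first gives superadditivity. The second, whose feasibility depends on superadditivity, gives symmetry away from the center of the cube. The third deals with the center. Their proof of sufficiency distinguishes several cases according to the item sizes.

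The model for these results is the theorem of Gomory and Johnson (1972) on minimal valid functions. Its standard proof establishes subadditivity first. It then rescales the function at one point where symmetry fails, and distinguishes cases according to how often this point is used. Following Yıldız and Cornuéjols (2016), Köppe and Wang (2018) treated dual-feasible functions on the whole real line. They also start from superadditivity and modify a single value. This leads to a generalized symmetry condition, from which ordinary symmetry is recovered under a stronger notion of maximality by a further argument with two cases.

Our contribution is to restore symmetry at all points at once. An item $\mathbf x$ and its complement in the bin may together be worth less than 1. We share this deficit between them in proportion to their first coordinates. In any bin, the shares add up to at most 1 and no deficit exceeds the slack of that bin, so feasibility is preserved. Maximality is invoked only once, the number of copies of an item plays no role, and the center of the cube is treated like any other point. To the best of our knowledge, this construction is new.

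The other ingredients are known. The auxiliary function $F$ below is a knapsack function in the sense of Gilmore and Gomory (1966), and it is an iterated form of the first comparison function of Alves et al. (2014). Lemma 2 and the final induction in Theorem 2 are standard, and also appear in that paper. To shorten the sufficiency proof, we exploit the interchangeability of three items that fill a bin, which Köppe and Wang (2017) used for additivity relations. No result from these works is assumed.

Section 2 contains the definitions, and Section 3 the complete proof. In Section 4, we show that the same formula covers a known procedure for building maximal functions. Section 5 concludes.

## 2. Vector packing dual-feasible functions

### 2.1. Notation

Let $m\ge1$, $Q:=[0,1]^m$, $\mathbf w:=(1,\dots,1)^\top$ and $\mathbf o:=(0,\dots,0)^\top$. Vectors are compared componentwise, and subscripts denote coordinates. A *list* is a finite, possibly empty, sequence $\mathbf x^1,\dots,\mathbf x^k$ of vectors of $Q$, with repetitions allowed. It *fits in* $\mathbf z\in Q$ if $\sum_i\mathbf x^i\le\mathbf z$. The feasible patterns of the packing problem correspond to the lists that fit in $\mathbf w$.

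### 2.2. Definitions

**Definition 1.** We call $f:Q\to[0,1]$ a *vector packing dual-feasible function* (VP-DFF) if $\sum_i f(\mathbf x^i)\le1$ for every list that fits in $\mathbf w$.

**Definition 2.** A VP-DFF $f$ is *maximal* (a VP-MDFF) if every VP-DFF $g$ with $g\ge f$ on $Q$ equals $f$.

A function $f:Q\to[0,1]$ is *superadditive* if

$$f(\mathbf x)+f(\mathbf y)\le f(\mathbf x+\mathbf y)\tag{1}$$

for all $\mathbf x,\mathbf y\in Q$ with $\mathbf x+\mathbf y\le\mathbf w$. It is *symmetric* if, for all $\mathbf x\in Q$,

$$f(\mathbf x)+f(\mathbf w-\mathbf x)=1.\tag{2}$$

## 3. General properties of VP-MDFFs

Theorems 1 and 2 below are those of Alves et al. (2014), with the same numbers. Together, they show that $f:Q\to[0,1]$ is a VP-MDFF if and only if it is superadditive and symmetric.

### 3.1. Necessary conditions

The following lemma contains the main idea.

**Lemma 1.** *For every VP-DFF $f$, there is a symmetric VP-DFF $g$ with $g\ge f$.*

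**Proof.** First, we define $g$, and then we check its feasibility. For $\mathbf z\in Q$, let

$$F(\mathbf z):=\sup\Big\{\sum_i f(\mathbf x^i):\ \mathbf x^1,\dots,\mathbf x^k\text{ is a list that fits in }\mathbf z\Big\}.$$

Clearly, $f\le F\le1$. If $\mathbf x^1,\dots,\mathbf x^k$ fits in $\mathbf z$ and each $\mathbf x^i$ is replaced by a list that fits in $\mathbf x^i$, the result still fits in $\mathbf z$. Taking the supremum over each replacement gives

$$\sum_i F(\mathbf x^i)\le F(\mathbf z)\quad\text{for every list that fits in }\mathbf z.\tag{3}$$

In particular, the deficit $\delta(\mathbf x):=1-F(\mathbf x)-F(\mathbf w-\mathbf x)$ is nonnegative. Set

$$g(\mathbf x):=F(\mathbf x)+x_1\,\delta(\mathbf x).\tag{4}$$

Then $g\ge f\ge0$. The points $\mathbf x$ and $\mathbf w-\mathbf x$ have the same deficit, and their first coordinates add up to 1. Hence, $g(\mathbf x)+g(\mathbf w-\mathbf x)=1$, and $g$ takes its values in $[0,1]$.

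Now, let $\mathbf x^1,\dots,\mathbf x^k$ fit in $\mathbf w$, and put $S:=\sum_iF(\mathbf x^i)$. By (3), we have $S\le1$. The entries other than the $i$th one fit in $\mathbf w-\mathbf x^i$, so (3) also gives $S-F(\mathbf x^i)\le F(\mathbf w-\mathbf x^i)$, that is, $\delta(\mathbf x^i)\le1-S$. Therefore,

$$\sum_i g(\mathbf x^i)\le S+(1-S)\sum_i x^i_1\le1.\qquad\square$$

**Theorem 1.** *Every VP-MDFF $f:Q\to[0,1]$ is symmetric, superadditive and non-decreasing. In particular, $f(\mathbf o)=0$, $f(\frac12\mathbf w)=\frac12$ and $f(\mathbf w)=1$.*

**Proof.** By maximality, $f$ equals the function $g$ of Lemma 1, and hence it is symmetric. If $\mathbf x+\mathbf y\le\mathbf w$, the list $\mathbf x,\ \mathbf y,\ \mathbf w-\mathbf x-\mathbf y$ fits in $\mathbf w$, so

$$f(\mathbf x)+f(\mathbf y)\le1-f(\mathbf w-\mathbf x-\mathbf y)=f(\mathbf x+\mathbf y).$$

For $\mathbf x\le\mathbf y$, it follows that $f(\mathbf x)\le f(\mathbf x)+f(\mathbf y-\mathbf x)\le f(\mathbf y)$. Finally, (1) with $\mathbf x=\mathbf y=\mathbf o$ gives $f(\mathbf o)=0$, and (2) gives the other two values. $\square$

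### 3.2. Sufficient conditions

For the converse, we begin with the usual reason why symmetry prevents any improvement.

**Lemma 2.** *Every symmetric VP-DFF $f$ is maximal.*

**Proof.** If $g\ge f$ is a VP-DFF, then $g(\mathbf x)\le1-g(\mathbf w-\mathbf x)\le1-f(\mathbf w-\mathbf x)=f(\mathbf x)$ for all $\mathbf x\in Q$. $\square$

**Theorem 2.** *Fix $r,s\in\{1,\dots,m\}$. A function $f:Q\to[0,1]$ is a VP-MDFF provided that:*

1. *equation (2) holds for all $\mathbf x\in Q$ with $x_r\le\frac12$;*
2. *inequality (1) holds for all $\mathbf x,\mathbf y\in Q$ with $\mathbf x+\mathbf y\le\mathbf w$, $x_s\le y_s\le\frac12$ and $x_s+y_s\le\frac23$.*

**Proof.** We show in turn that $f$ is symmetric, superadditive and dual-feasible. Equation (2) is the same for $\mathbf x$ and $\mathbf w-\mathbf x$, and one of these points has its $r$th coordinate at most $\frac12$. Hence, $f$ is symmetric.

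Given $\mathbf x,\mathbf y\in Q$ with $\mathbf x+\mathbf y\le\mathbf w$, put $\mathbf z:=\mathbf w-\mathbf x-\mathbf y$. By symmetry, (1) is equivalent to

$$f(\mathbf x)+f(\mathbf y)+f(\mathbf z)\le1.$$

This inequality does not depend on the order of the three vectors, so we may assume that $x_s\le y_s\le z_s$. These numbers add up to 1, whence $y_s\le\frac12$ and $x_s+y_s\le\frac23$. Condition 2 applies, and $f$ is superadditive.

By induction, every nonempty list that fits in $\mathbf w$ satisfies $\sum_if(\mathbf x^i)\le f(\sum_i\mathbf x^i)\le1$. Thus, $f$ is a VP-DFF, and it is maximal by Lemma 2. $\square$

Note that this proof uses condition 2 only on the smaller set of pairs with $x_s\le y_s$ and $x_s+2y_s\le1$.

## 4. Creating VP-MDFFs by sharing the deficit

This section is not needed for the characterization. It describes which weights can take the place of $x_1$ in (4). Some care is required: for $f\equiv0$, equal shares would give the constant $\frac12$, which is not a VP-DFF.

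**Proposition 1.** *Let $f$ be a VP-DFF, with $F$ and $\delta$ as in the proof of Lemma 1, and let $\lambda$ be a symmetric VP-DFF. Then $F+\lambda\delta$ is a VP-MDFF that dominates $f$.*

**Proof.** The proof of Lemma 1 uses only that $\mathbf x\mapsto x_1$ is nonnegative, is symmetric, and sums to at most 1 on lists that fit in $\mathbf w$. The function $\lambda$ has these properties. Maximality follows from Lemma 2. $\square$

As a special case, we recover Proposition 3 of Alves et al. (2014), whose original proof distinguishes twelve cases.

**Corollary 1.** *Let $f:Q\to[0,1]$ be superadditive. Let $M\subseteq Q\setminus\{\frac12\mathbf w\}$ contain exactly one of $\mathbf x$ and $\mathbf w-\mathbf x$ for each $\mathbf x\ne\frac12\mathbf w$, and suppose that $\mathbf x+\mathbf y\not\le\mathbf w$ for all $\mathbf x,\mathbf y\in M$, equal or not. Then the following function is a VP-MDFF:*

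$$g(\mathbf x):=\begin{cases}1-f(\mathbf w-\mathbf x),&\text{if }\mathbf x\in M,\\ \frac12,&\text{if }\mathbf x=\frac12\mathbf w,\\ f(\mathbf x),&\text{otherwise.}\end{cases}$$

**Proof.** We resort to Proposition 1. Since $f$ is superadditive and nonnegative, every list that fits in $\mathbf z$ satisfies $\sum_i f(\mathbf x^i)\le f(\mathbf z)$. Hence, $f$ is a VP-DFF and $F=f$.

Let $\lambda$ equal 1 on $M$, $\frac12$ at $\frac12\mathbf w$, and 0 elsewhere. Then $\lambda$ is symmetric and $g=F+\lambda\delta$. Consider a list that fits in $\mathbf w$. If it has an entry $\mathbf y\in M$, it has no second entry in $M$. It has no entry $\frac12\mathbf w$ either, because that would imply $\mathbf y+\mathbf y\le\mathbf w$. If it has no entry in $M$, it contains $\frac12\mathbf w$ at most twice. Therefore, $\lambda$ is a VP-DFF. $\square$

## 5. Conclusions

In this paper, we derived the characterization of maximal vector packing dual-feasible functions from one construction, which shares the deficit of each complementary pair of items. The argument also gives an explicit maximal function above any VP-DFF, without appeal to Zorn's lemma. In general, evaluating this function involves knapsack problems, and we make no claim about its computational cost. When the given function is already superadditive, two evaluations of it suffice for each value of (4).

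## References

Alves, C., Valério de Carvalho, J., Clautiaux, F., & Rietz, J. (2014). Multidimensional dual-feasible functions and fast lower bounds for the vector packing problem. *European Journal of Operational Research, 233*, 43–63.

Carlier, J., & Néron, E. (2007). Computing redundant resources for the resource constrained project scheduling problem. *European Journal of Operational Research, 176*, 1452–1463.

Clautiaux, F., Alves, C., & Valério de Carvalho, J. (2010). A survey of dual-feasible and superadditive functions. *Annals of Operations Research, 179*, 317–342.

Gilmore, P. C., & Gomory, R. E. (1966). The theory and computation of knapsack functions. *Operations Research, 14*, 1045–1074.

Gomory, R. E., & Johnson, E. L. (1972). Some continuous functions related to corner polyhedra. *Mathematical Programming, 3*, 23–85.

Köppe, M., & Wang, J. (2017). Structure and interpretation of dual-feasible functions. arXiv:1706.04282.

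Köppe, M., & Wang, J. (2018). Characterization and approximation of strong general dual feasible functions. arXiv:1801.03591.

Nemhauser, G. L., & Wolsey, L. A. (1988). *Integer and combinatorial optimization*. New York: Wiley.

Rietz, J., Alves, C., & Valério de Carvalho, J. (2010). Theoretical investigations on maximal dual feasible functions. *Operations Research Letters, 38*, 174–178.

Yıldız, S., & Cornuéjols, G. (2016). Cut-generating functions for integer variables. *Mathematics of Operations Research, 41*, 1381–1403.
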